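# Sharp Bandwidths and Finite-Sample State Evolution for Non-Convex M-Estimation

Claude

*Autonomous unpublished manuscript*

Vector Approximate Message Passing (VAMP) with a discontinuous proximal operator follows its State Evolution (SE) once the Onsager term accounts for the jumps. Liu, Adhikari and Pandit proved this for a kernel estimate of that term, along an unspecified sequence of bandwidths, and left the admissible bandwidths open. We determine them. For $n$ rows and a denoiser with a jump, a vanishing bandwidth $b$ is admissible if and only if $nb\to\infty$, whatever the row dimension. Both proximal operators may be non-convex, and their derivatives may have Cantor parts. For bounded jumps we prove exponential concentration around SE at the rate $b^2+(nb)^{-1/2}$, and we show that this rate cannot be improved. The kernel correction is therefore limited to accuracy $n^{-2/5}$. We then give an Onsager term, computed from two runs of VAMP, that needs no bandwidth and attains $n^{-1/2}$.

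## 1 Introduction

After a rotation by the singular vectors of the design, many penalized M-estimation problems take the form
$$
\min_{x,z\in\mathbb R^{n\times d}}\ \sum_{i=1}^n f_1(x_i,w_i)+\sum_{i=1}^n f_2(z_i,s_i)\qquad\text{subject to } z=U^\top x. \tag{1}
$$
Here $U$ is orthogonal, and $w_i,s_i$ are known side information, such as observations or singular values. VAMP [2] alternates between the proximal operators of $f_1$ and $f_2$, called denoisers. When $U$ is Haar distributed, SE predicts the empirical distribution of the rows of the iterates.

A non-convex function can have a proximal operator with jumps, which the average Jacobian used by standard VAMP does not see. Liu, Adhikari and Pandit [1] instead integrate the distributional derivative against a Gaussian kernel of bandwidth $b$. Their main theorem treats a convex $f_2$ and a proximal operator of $f_1$ without Cantor part. It states that SE holds, for a fixed number of iterations, along *some* bandwidth sequences. These sequences come from a diagonal argument, so no concrete bandwidth is certified and no error bound follows. The authors observe that a concentration inequality, if one were available, would allow $b\gg(\log n/n)^{1/(2d+2)}$, and they leave the question open.

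**Main contributions.**

- *The admissible bandwidths.* SE holds in probability whenever $b\to0$ and $nb\to\infty$. For bounded jumps it holds completely when $nb/\log n\to\infty$ (Theorem 1). Both conditions are necessary for every denoiser with a jump, the second among monotone sequences (Theorem 3). Convexity of $f_2$ and absence of a Cantor part are not needed.
- *A finite-sample theorem.* For bounded jumps, the error after $T$ iterations is of order $b^2+(nb)^{-1/2}$, with exponential tails and explicit dependence on $T$ (Theorem 2). Hard thresholding attains both terms (Theorem 3).
- *An Onsager term without a bandwidth.* The slope between two runs of VAMP gives the same SE with error of order $n^{-1/2}$. It uses neither the prior nor the jump surfaces.
- *Growing horizons.* If the SE parameters stay in a compact set, jumps keep the SE covariances well conditioned (Proposition 1). SE then holds for order $\log n/\log\log n$ iterations, during which VAMP does not approach a fixed point (Corollary 1).

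**Related work.** Ranasinghe, Takahashi and de Abreu [3] prove SE for AMP with fixed scalar denoisers that jump, using a known prior. They leave rates and growing horizons open. Their comparison of trajectories turns an input error $e$ into an output error of order $e^{1/3}$ at every step. We avoid this loss by averaging each nonlinearity over the fresh Gaussian part of its input. Yang [4] uses this device, without rates, for tensor programs.

For Lipschitz denoisers, concentration over order $\log n/\log\log n$ iterations is due to Rush and Venkataramanan [5] for AMP and to Cademartori and Rush [6] for VAMP. Li and Wei [7] reach longer horizons for Gaussian designs, also with Lipschitz denoisers.

For a single scalar hard thresholding of independent data, the sufficient condition $nb\to\infty$ appears in [8]. Our two-run rule is related to the estimator of Skuratovs and Davies [9]. They probe a Lipschitz denoiser in the linear model with differences of iterates from one run, and their analysis is asymptotic. The link between unstable iterates and the de Almeida–Thouless condition is known [10, 11], and Proposition 1 is an instance of that mechanism.

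**Organization of the paper.** Section 2 collects facts on proximal operators. Section 3 defines the algorithm and its SE, and Section 4 gives examples. Section 5 states the results, and Section 6 proves Theorems 1 and 2. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Elements of $E=\mathbb R^d$ are row vectors. We write $a\otimes c=a^\top c$, $a^{\otimes2}=a\otimes a$ and $\|v\|_\gamma^2=v\gamma v^\top$. The positive definite matrices form $\mathcal E_+$, and $\mathcal E_L=\{\gamma:L^{-1}I\preceq\gamma\preceq LI\}$. The density of $\mathcal N(0,\tau)$ is $\varphi_\tau$, and $\Xi$ is a standard Gaussian row. Open balls are written $\mathbb B(v,r)$. A sequence converges *completely* if, for every $\varepsilon>0$, its probabilities of deviating from the limit by more than $\varepsilon$ are summable.

### 2.2 Proximal operators

Let $f$ be proper, lower semicontinuous and bounded below, and let $\gamma\in\mathcal E_+$. Put
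$$\mathsf M(v,\gamma)=\min_x\ f(x)+\tfrac12\|x-v\|_\gamma^2,$$
and let $\zeta(v)$ be a Borel selection of minimizers. Comparison with a fixed $x$ shows that $\zeta$ grows at most linearly.

The function $\frac12\|v\|_\gamma^2-\mathsf M(v,\gamma)$ is a finite supremum of affine functions of $v$, and $\zeta(v)\gamma$ is a subgradient. Hence the distributional derivative $\mathrm D\zeta$ is a locally finite measure, $(\mathrm D\zeta)\gamma$ is symmetric positive semidefinite, and
$$\nabla_v\mathsf M(v,\gamma)=(v-\zeta(v))\gamma\quad\text{for a.e. }v. \tag{2}$$
A function of locally bounded variation *has a jump* if the jump part of its derivative is nonzero [12, §3.9].

For $N\sim\mathcal N(0,\tau)$ define
$$\mathcal D(\zeta,v,\tau)=\tau^{-1}\mathbb E[N\otimes\zeta(v+N)]=\int\varphi_\tau(u-v)\,\mathrm D\zeta(du). \tag{3}$$
The second equality is integration by parts. When there is no Cantor part, $\mathcal D$ is the sum $\mathcal A+\mathcal C$ of the Jacobian and jump terms of [1].

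The matrix $\mathcal D\gamma$ is symmetric positive semidefinite. For $N'\sim\mathcal N(0,\tau')$, convolution gives
$$\mathbb E\,\mathcal D(\zeta,v+N',\tau)=\mathcal D(\zeta,v,\tau+\tau'). \tag{4}$$
If $(N',N)$ is centered and jointly Gaussian, regression of $N'$ on $N$ gives
$$\mathbb E[N'\otimes\zeta(v+N)]=\mathbb E[N'\otimes N]\,\mathcal D(\zeta,v,\tau). \tag{5}$$

## 3 The VAMP Algorithm

### 3.1 Denoisers and iteration

Let $G(v,\gamma,w)$ and $H(v,\delta,s)$ be jointly Borel proximal selections of $f_1(\cdot,w)$ and $f_2(\cdot,s)$, applied row by row. We abbreviate $\mathcal D_{\gamma,w}(v,\tau)=\mathcal D(G(\cdot,\gamma,w),v,\tau)$. Starting from $(r_0,\gamma_0)$, VAMP computes
$$
\begin{aligned}
x_t&=G(r_{t-1},\gamma_{t-1},w),&\delta_t&=(D_t^{-1}-I)\gamma_{t-1},&\tilde r_t&=(x_t-r_{t-1}D_t)(I-D_t)^{-1},&q_t&=U^\top\tilde r_t,\\
z_t&=H(q_t,\delta_t,s),&\gamma_t&=(B_t^{-1}-I)\delta_t,&\tilde q_t&=(z_t-q_tB_t)(I-B_t)^{-1},&r_t&=U\tilde q_t.
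\end{aligned}\tag{6}
$$
The first line is the *input side* and the second is the *output side*. The algorithm *fails* if an inverse does not exist or a precision $\delta_t,\gamma_t$ is not in $\mathcal E_+$.

The **kernel rule** of [1] takes the Onsager term
$$D_t=\frac1n\sum_{i=1}^n\mathcal D_{\gamma_{t-1},w_i}\big((r_{t-1})_i,\ b^2\gamma_{t-1}^{-1}\big), \tag{7}$$
and $B_t$ is defined in the same way from $(H,q_t,\delta_t)$. On a side whose function is convex, we also allow the plain average of the Jacobian, set to zero where it does not exist. This is the choice of [1] for $B_t$.

### 3.2 State Evolution

The signals are $x_0$ and $z_0=U^\top x_0$. SE takes as input the laws of $(X_0,W)$ and $(Z_0,S)$, with $\mathbb EX_0^{\otimes2}=\mathbb EZ_0^{\otimes2}=\Sigma_0\succ0$. It also takes a matrix $K_0$ and $\tau_0,\bar\gamma_0\in\mathcal E_+$. The denoiser inputs are
$$R_t=X_0K_t+N_t,\qquad Q_t=Z_0\Pi_t+M_t.$$
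The sequences $(N_t)_{t\ge0}$ and $(M_t)_{t\ge1}$ are centered Gaussian, independent of $(X_0,W)$ and $(Z_0,S)$ respectively. Their marginal covariances are $\tau_t$ and $\mu_t$.

The quantities $X_t,Z_t,\bar\delta_t,\bar\gamma_t,\tilde R_t,\tilde Q_t$ are given by the formulas in (6), with Onsager terms
$$\bar D_t=\tau_{t-1}^{-1}\mathbb E[N_{t-1}\otimes X_t],\qquad \bar B_t=\mu_t^{-1}\mathbb E[M_t\otimes Z_t].$$
To close the recursion, set
$$\Pi_t=\Sigma_0^{-1}\mathbb E[X_0\otimes\tilde R_t],\quad \tilde M_t=\tilde R_t-X_0\Pi_t,\quad K_t=\Sigma_0^{-1}\mathbb E[Z_0\otimes\tilde Q_t],\quad \tilde N_t=\tilde Q_t-Z_0K_t.$$
Then $(M_t)_{t\geq1}$ has the second moments of $(\tilde M_t)_{t\geq1}$. Likewise $(N_t)_{t\ge1}$ has those of $(\tilde N_t)_{t\geq1}$, and it is independent of $N_0$.

Let $\lambda_T$ be the minimum of $1/2$ and the smallest eigenvalues of $\operatorname{Cov}(N_0,\dots,N_T)$ and $\operatorname{Cov}(M_1,\dots,M_T)$. We call SE **regular up to $T$** if $\bar\delta_t,\bar\gamma_t\in\mathcal E_+$ for $t\le T$ and $\lambda_T>0$.

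### 3.3 New: an Onsager term from two runs

Run (6) twice on the same data, with independent initial noise and shared matrices $D_t,B_t,\delta_t,\gamma_t$. Let $\Delta r$ and $\Delta x$ be the differences between the two values of $r_{t-1}$ and of $x_t$. The **secant rule** is
$$\hat D_t=(\Delta r^\top\Delta r)^{-1}\Delta r^\top\Delta x,\qquad D_t=\tfrac12\big(\hat D_t+\gamma_{t-1}\hat D_t^\top\gamma_{t-1}^{-1}\big), \tag{8}$$
and likewise for $B_t$. The second formula makes $D_t\gamma_{t-1}$ symmetric.

The two runs form one instance of (6) with rows in $\mathbb R^{2d}$, denoisers $(G,G)$ and $(H,H)$, and block diagonal precisions. We call its SE the *doubled* SE. By induction and (5), its Onsager terms are $\bar D_t\oplus\bar D_t$ and $\bar B_t\oplus\bar B_t$, and each half has the law of the original SE.

The signal therefore cancels in the difference of the two halves. Marking the second half with a prime, (5) gives
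$$\mathbb E\big[(R_{t-1}-R'_{t-1})\otimes(X_t-X'_t)\big]=\mathbb E\big[(R_{t-1}-R'_{t-1})^{\otimes2}\big]\,\bar D_t. \tag{9}$$
For the secant rule, $\lambda_T$ and regularity always refer to the doubled SE.

## 4 Applications to Non-Convex M-Estimators

We use two bounds on a denoiser, both uniform over $\gamma$ in compact subsets of $\mathcal E_+$:
$$\|G(v,\gamma,w)\|\le C\big(\omega(w)+\|v\|\big), \tag{10}$$
$$\|G(v+u,\gamma,w)-G(v,\gamma,w)\|\le C(1+\|u\|). \tag{11}$$
Here $\omega\ge1$ is an envelope, which may differ between the two sides. We refer to (11) as **bounded jumps**.

Convex functions satisfy (11), because their proximal operators are non-expansive in $\|\cdot\|_\gamma$. So does any $f$ with $|f(x)-f(x')|\le C(1+\|x-x'\|)$. Indeed, comparing the objective at $G(v)$ and at $v$ bounds $\|G(v)-v\|$, which also gives (10) with $\omega=1$. This class contains the $\ell_p$ penalties for $0\le p\le1$, the rank penalty and the Cauchy loss.

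### 4.1 Group sparse regression

Take $f_1(x)=\rho\,\mathbb 1\{x\ne0\}$ and $f_2(z,(\sigma,\tilde y))=\frac12\|\tilde y-\sigma z\|^2$. Both bounds hold, with $\omega=1+\|\tilde y\|$ on the output side.

For a concrete case, let a fraction $1/a<1$ of the $\sigma_i$ equal one and the rest vanish. Let the noise be Gaussian with variance $\varepsilon>0$, and let $X_0$ be rotation invariant with $\Sigma_0=I$. From an isotropic start with $K_0\in\{0,I\}$, all SE matrices are scalar. By [1, §4.1], $K_t=I$ for $t\ge1$ and
$$\bar\gamma_t^{-1}=a+(a-1)\bar\delta_t^{-1},\qquad \tau_t=a\varepsilon+(a-1)\,\mathbb E\|\tilde R_t-X_0\|^2/d.$$
Suppose $(\bar\gamma_{t-1}^{-1},\tau_{t-1})$ lies in $[a,2a]\times[a\varepsilon,a\varepsilon+2(a-1)]$. As $\rho\to\infty$, both $\bar D_t$ and $\mathbb E\|\tilde R_t\|^2$ tend to zero uniformly on this rectangle. So for large $\rho$ the rectangle is invariant, and the SE parameters stay in a compact set.

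The jumps of $G$ span $E$, and the slope of $H$ depends on $\sigma$. This example therefore satisfies all hypotheses of Proposition 1 below.

### 4.2 Robust regression

The Cauchy loss with a ridge penalty satisfies (10) and (11) with $\omega=1$, so the noise needs no moments. The same holds for the Cauchy loss *together with* the $\ell_0$ penalty. For a design with orthonormal rows, this is problem (1) with $f_1$ as above and
$$f_2(z,(\sigma,y))=\sigma\log(1+\|y-z\|^2),\qquad\sigma\in\{0,1\}.$$
Both functions are then non-convex, a case outside the theorem of [1].

## 5 Large-System Limit and Finite-Sample Behaviour of VAMP

Write
$$y^{\rm in}=(x_0,r_0,x_1,r_1,\dots,x_T,r_T),\qquad y^{\rm out}=(z_0,q_1,z_1,\dots,q_T,z_T),$$
and let $Y^{\rm in},Y^{\rm out}$ be their SE counterparts. A **test function** is a Borel function $\psi(w,y)$ with
$$|\psi(w,0)|\le\omega(w)^2,\qquad |\psi(w,y)-\psi(w,y')|\le\big(\omega(w)+\|y\|+\|y'\|\big)\|y-y'\|.$$
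Every pseudo-Lipschitz function of order two is a multiple of a test function.

### 5.1 Assumptions

**Assumption 1 (Model).** We have $x_0^\top x_0=z_0^\top z_0$. Given $(x_0,w,z_0,s,\gamma_0)$, the rows of $r_0-x_0K_0$ are i.i.d. $\mathcal N(0,\tau_0)$. The matrix $U$ is independent of these rows and Haar distributed on $\{U:Uz_0=x_0\}$. Both denoisers satisfy (10), and $\omega(W),\omega(S)$ are square integrable.

**Assumption 2 (Limit of the data).**

- The envelope $\omega$ is continuous. For each $(\gamma,w)$, the map $G$ is jointly continuous at $(v,\gamma,w)$ for a.e. $v$.
- The empirical law of the rows of $(x_0,w)$ converges weakly to the law of $(X_0,W)$.
- For some $k_x\ge2$, the empirical $k_x$-th moments of $\|x_0\|$ and $\omega(w)$ converge to those of the limit, which are finite.
- The same holds on the output side with some $k_z\ge2$, and $\gamma_0\to\bar\gamma_0$.

All these convergences are complete.

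**Assumption 3 (Finite-sample bounds).** Both denoisers have bounded jumps, and $\gamma_0=\bar\gamma_0$. For some $L\ge1$ and all $t\le T$,
$$\Sigma_0,\bar\gamma_t,\bar\delta_t\in\mathcal E_L,\qquad \mathbb E\|R_t\|^2,\ \mathbb E\|Q_t\|^2,\ \mathbb E\omega(W)^2,\ \mathbb E\omega(S)^2\le L.$$
For every test function and every $1\le\kappa\le n$,
$$\mathbb P\Big(\Big|\frac1n\sum_i\psi(w_i,(x_0)_i)-\mathbb E\psi(W,X_0)\Big|>L\sqrt{\kappa/n}\Big)\le Le^{-\kappa}, \tag{12}$$
and likewise for $(s,z_0)$.

Condition (12) is automatic if one conditions on the data and runs SE with their empirical laws. Second moments then suffice.

In the concrete case of Section 4.1, with i.i.d. sub-Gaussian signal rows, (12) also holds with the population laws. On the input side this is Bernstein's inequality. On the output side, apply that inequality to $z_0=U^\top x_0$ on each block of Lemma 1 below, and use that Gaussian expectations are locally Lipschitz in the covariance.

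### 5.2 Main results

**Theorem 1 (Admissible bandwidths).** *Let Assumptions 1 and 2 hold, and let SE be regular up to $T$. Consider the following conclusion.*

- *The algorithm does not fail, and $(D_t,\delta_t,B_t,\gamma_t)\to(\bar D_t,\bar\delta_t,\bar B_t,\bar\gamma_t)$ for $t\le T$.*
- *The empirical laws of $(w,y^{\rm in})$ and $(s,y^{\rm out})$ converge weakly to the laws of $(W,Y^{\rm in})$ and $(S,Y^{\rm out})$.*
- *The empirical laws of $y^{\rm in}$ and $y^{\rm out}$ converge in the Wasserstein distances of orders $k_x$ and $k_z$.*

*For the kernel rule with $b=b_n\to0$, the conclusion holds*

*(a) in probability, if $nb\to\infty$;*

*(b) completely, if the jumps are bounded and $nb/\log n\to\infty$;*

*(c) completely, if $n^{1-1/k}b/\log n\to\infty$, where $k=\min(k_x,k_z)$.*

*For the secant rule it holds completely.*

**Theorem 2 (Finite-sample SE).** *Let Assumptions 1 and 3 hold, and let SE be regular up to $T\ge1$. Put $\Lambda=T/\lambda_T$ and, for $\kappa\ge1$,*
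$$\epsilon=b^2+\sqrt{\frac{\kappa}{nb}}\quad\text{(kernel rule)},\qquad \epsilon=\sqrt{\frac\kappa n}\quad\text{(secant rule)}.$$
*There is a constant $C$, depending only on $d$, $L$ and the constants in (10) and (11) on $\mathcal E_{2L}$, with the following property. Suppose $\Lambda^{CT}\epsilon\le1$, and let $\psi$ be a test function. With probability at least $1-\Lambda^{CT}e^{-\kappa}$, the algorithm does not fail and*
$$\Big|\frac1n\sum_i\psi(w_i,y^{\rm in}_i)-\mathbb E\psi(W,Y^{\rm in})\Big|+\max_{t\le T}\big\|(D_t,\delta_t,B_t,\gamma_t)-(\bar D_t,\bar\delta_t,\bar B_t,\bar\gamma_t)\big\|\le\Lambda^{CT}\epsilon.$$
*The same bound holds on the output side.*

For the secant rule, an error above $\varepsilon\le1$ thus has probability at most $\Lambda^{CT}\exp(-\Lambda^{-2CT}n\varepsilon^2)$. This is the type of inequality asked for in [1]. The next theorem shows that the kernel rule cannot reach this rate.

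**Theorem 3 (Sharpness).** *Let Assumption 1 hold with $\gamma_0=\bar\gamma_0$, and let the rows of $(x_0,w)$ be i.i.d. copies of $(X_0,W)$. Suppose $G(\cdot,\gamma_0,W)$ has a jump with positive probability. Use the kernel rule with $b_n\to0$.*

*(a) If $D_1\to\bar D_1$ in probability, then $nb_n\to\infty$. If the convergence is complete and $b_n$ is nonincreasing, then $nb_n/\log n\to\infty$.*

*(b) Let the jumps be bounded and $nb\to\infty$. For some $c>0$ and all large $n$, we have $\|D_1-\bar D_1\|\ge c(nb)^{-1/2}$ with probability at least $1/4$.*

*(c) Let $f_1=\rho\,\mathbb 1\{x\ne0\}$ with $\rho>0$, and let $K_0=0$, $\gamma_0=\tau_0=I$ and $nb\to\infty$. For some $c>0$ and all large $n$, with probability at least $1/4$,*
$$\Big|\tfrac1n\|q_1\|^2-\mathbb E\|Q_1\|^2\Big|\ \ge\ c\big(b^2+(nb)^{-1/2}\big)\ \ge\ c\,n^{-2/5}.$$

It remains to control $\lambda_T$. Call $G$ *non-degenerate* if there are no $\gamma\in\mathcal E_+$, $a\ne0$ and $a'\in E$ for which, almost surely,
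$$v\mapsto\langle a,G(v,\gamma,W)\rangle-\langle a',v\rangle$$
is a.e. constant. The definition for $H$ is the same. This restates the non-degeneracy assumption of [1].

**Proposition 1 (Conditioning).** *Let both denoisers be non-degenerate. The following hold for SE and for the doubled SE.*

*(a) If $\bar\delta_t,\bar\gamma_t\in\mathcal E_+$ for $t\le T$, then $\lambda_T>0$.*

*(b) Let the jumps be bounded. Suppose $\bar\gamma_t,\bar\delta_t,\tau_t,\mu_t\in\mathcal E_L$ and $\mathbb E\|R_t\|^2,\mathbb E\|Q_t\|^2\le L$ for all $t$. Suppose also that $\langle a,G(\cdot,\gamma,W)\rangle$ has a jump with positive probability, for every $a\ne0$ and every limit point $\gamma$ of $(\bar\gamma_t)$. Then $\lambda_\infty:=\inf_T\lambda_T>0$.*

Part (a) for a single run is due to [1].

**Corollary 1 (Growing horizon).** *Fix an SE as in Proposition 1(b), and let Assumptions 1 and 3 hold with one $L$ for all $n$ and $T$. For every $\eta\in(0,2/5)$ there is $c>0$ such that the following holds for $T\le c\log n/\log\log n$, with probability $1-O(n^{-10})$.*

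- *The error in Theorem 2 is at most $n^{-2/5+\eta}$ for the kernel rule with $b=n^{-1/5}$, and at most $n^{-1/2+\eta}$ for the secant rule.*
- *For all $1\le t\le T$, we have $\frac1n\|r_t-r_{t-1}\|^2\ge\lambda_\infty$.*

*Proof.* Take $\kappa=(\log n)^2$, and choose $c$ so that $(T/\lambda_\infty)^{CT}\le n^{\eta/2}$. For the second claim, apply Theorem 2 to the $T$ test functions $\frac12\|r_t-r_{t-1}\|^2$, and use $\mathbb E\|R_t-R_{t-1}\|^2\ge\mathbb E\|N_t-N_{t-1}\|^2\ge2\lambda_\infty$. ∎

**Remark 1 (Comparison with [1]).** Assumption 2, the bound (10) and regularity of SE all hold under the hypotheses of [1, Theorem 1].

Those hypotheses ask only for empirical convergence of $r_0$, with no rate, in place of our Gaussian start. In that case Theorem 1 still holds if the first bandwidth alone decreases slowly enough (Section 6.5). With this addition it contains the theorem of [1]. Part (c) covers the bandwidth $n^{-1/6}$ used there, in every dimension.

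Positivity of $\bar\delta_t$ is derived in [1] from the shrinkage condition $\mathbb E\operatorname{Cov}(G(X_0K+N,\gamma,W)\mid X_0,W)\prec\tau$, imposed for all $K$, $\gamma$ and $\tau$. We assume positivity directly, since SE is undefined without it. This is a real relaxation. For the Cauchy example in its discontinuous regime and $\tau=\sigma^2I$, the mean input lies within $\sigma$ of the jump set with probability of order $\sigma$. The left side then has trace at least of order $\sigma$, so the shrinkage condition fails for small $\sigma$.

## 6 Proof of Theorems 1 and 2

We use the conditioning technique of [10, 13, 2], together with four lemmas. The first lets us treat the new randomness at each step as independent Gaussian rows, even inside discontinuous functions. It is proved in Appendix A.

**Lemma 1 (Gaussian domination on blocks).** *Let $P$ be an orthogonal projection of rank $m$ on $\mathbb R^n$, with $n\ge2m+8(d+1)$. Let $O$ be a uniform orthonormal $d$-frame in $\ker P$. Put $g=\sqrt{n-m}\,O$ and $p_i=P_{ii}+1/(n-m)$.*

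*(a) If $\mathcal B\subset[n]$ and $\sum_{i\in\mathcal B}p_i\le1/2$, then the law of $(g_i)_{i\in\mathcal B}$ is at most $C_d$ times the law of independent standard Gaussian rows.*

*(b) For every $i$ and $u$, $\ \mathbb P(\|g_i\|>u)\le C_d\,\mathbb P(\|\Xi\|>u)$.*

Call row $i$ *exceptional* if $p_i>1/4$. Since $\sum_ip_i\le m+2$, there are at most $4m+8$ exceptional rows. Greedy packing splits the other rows into at most $4m+9$ *blocks* to which (a) applies.

### 6.1 Estimates on the denoisers

The next three lemmas are proved in Appendix B. In them $\gamma,\gamma'\in\mathcal E_{2L}$, and $C$ has the same dependence as in Theorem 2.

Jump surfaces move with $\gamma$, so $G$ is not continuous in $\gamma$ pointwise. It is nevertheless Lipschitz in $L^1$.

**Lemma 2 (Dependence on the metric).** *Under (10) and (11),*
$$\int_{\mathbb B(v_0,1)}\|G(v,\gamma,w)-G(v,\gamma',w)\|\,dv\le C\big(\omega(w)+\|v_0\|\big)\|\gamma-\gamma'\|.$$

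The variance of a summand of (7) is of order $1/b$ in every dimension.

**Lemma 3 (The kernel term).** *Let $J(v)=\omega(w)+\|v\|$ under (10), or $J(v)=1$ under (11). Let $b\le1$, $\xi(v)=\mathcal D_{\gamma,w}(v,b^2\gamma^{-1})$, and $R\sim\mathcal N(v,V)$ with $0\prec V\preceq4LI$. Then*
$$\|\xi(v)\|\le\frac{CJ(v)}b,\qquad \mathbb E\xi(R)=\mathcal D_{\gamma,w}(v,V+b^2\gamma^{-1}),\qquad \mathbb E\|\xi(R)\|^2\le C\|V^{-1}\|^{1/2}\frac{J(v)^2}b.$$

From now on, $A\lesssim A'$ means $A\le\Lambda^CA'$. Since $\Lambda\ge2$, this absorbs constants and fixed powers of $T$ and $1/\lambda_T$.

**Lemma 4 (Gaussian averages are Lipschitz).** *Assume (10) and (11). Let $\frac12\lambda_TI\preceq V,V'\preceq4LI$ and $a\ge\omega(w)$. Put*
$$h=a+\|v\|+\|v'\|,\qquad \Delta=\|v-v'\|+\|V-V'\|+h\|\gamma-\gamma'\|.$$

*(a) Suppose $|\phi(p)-\phi(p')|\le(a+\|p\|+\|p'\|)\|p-p'\|$ on $E^2$. For $R\sim\mathcal N(v,V)$ and $R'\sim\mathcal N(v',V')$,*
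$$\big|\mathbb E\phi(R,G(R,\gamma,w))-\mathbb E\phi(R',G(R',\gamma',w))\big|\lesssim h\Delta.$$

*(b) We have $\|\mathcal D_{\gamma,w}(v,V)\|\lesssim1$ and $\|\mathcal D_{\gamma,w}(v,V)-\mathcal D_{\gamma',w}(v',V')\|\lesssim\Delta$.*

### 6.2 The conditional law of one step

We divide the algorithm into stages. Stage $2t$ computes $r_t,x_{t+1},D_{t+1},\delta_{t+1}$, and stage $2t-1$ computes $q_t,z_t,B_t,\gamma_t$. The last stage $2T$ omits $D_{T+1}$ and $\delta_{T+1}$. We treat even stages; odd stages follow by exchanging the two sides.

For the secant rule we work with the doubled system. Only block diagonal precisions occur in it, and nothing below requires the signal and the iterates to have the same number of columns.

Fix $t\ge1$. Let $y^-=(x_0,r_0,x_1,\dots,r_{t-1},x_t)$, with SE counterpart $Y^-$. The past reveals $U\mathbf Q=\mathbf R$, where
$$\mathbf Q=[z_0,q_1,\dots,q_t,\tilde q_1,\dots,\tilde q_{t-1}],\qquad \mathbf R=[x_0,\tilde r_1,\dots,\tilde r_t,r_1,\dots,r_{t-1}].$$
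These matrices have $m=O(Td)$ columns. Given the past, $U$ restricts to a uniformly distributed isometry between the orthogonal complements of their column spaces [2, Lemma 4].

Suppose $\mathbf Q$ has full rank, and put
$$\hat c=(\mathbf Q^\top\mathbf Q)^{-1}\mathbf Q^\top\tilde q_t,\qquad \hat V=\frac{(\tilde q_t-\mathbf Q\hat c)^\top(\tilde q_t-\mathbf Q\hat c)}{n-m}.$$
By (6), $\mathbf R\hat c=y^-\hat K$, where $\hat K$ is determined by $\hat c$ and $D_1,\dots,D_t$. Hence, given the past,
$$(r_t)_i=y_i^-\hat K+g_i\hat V^{1/2}. \tag{13}$$
Here $g$ is as in Lemma 1, with $P$ the projection onto the columns of $\mathbf R$. The matrices $\hat K$, $\hat V$ and $\gamma_t$ are all fixed by the past.

Now carry out the same regression in SE. Subtracting multiples of the signal is one triangular change of coordinates. It turns the rows of $\mathbf Q$ and $\mathbf R$ into
$$(Z_0,\ M_1,\dots,M_t,\ \tilde N_1,\dots,\tilde N_{t-1})\quad\text{and}\quad(X_0,\ \tilde M_1,\dots,\tilde M_t,\ N_1,\dots,N_{t-1}).$$
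By (5), $\mathbb E[M_i\otimes Z_j]=\mathbb E[M_i\otimes Q_j]\bar B_j$, so $\mathbb E[M_i\otimes\tilde Q_j]=0$. Also $\mathbb E[Z_0\otimes M_i]=\mathbb E[Z_0\otimes\tilde N_j]=0$. The first vector therefore has second moment matrix
$$\Sigma_0\oplus\operatorname{Cov}(M_1,\dots,M_t)\oplus\operatorname{Cov}(N_1,\dots,N_{t-1}). \tag{14}$$

In the regression of $\tilde Q_t$ on this vector, the coefficient of $Z_0$ is $K_t$ and those of the $M_i$ vanish. The remaining coefficients are those of the regression of $N_t$ on $N_1,\dots,N_{t-1}$. The residual has second moment $V=\operatorname{Cov}(N_t\mid N_1,\dots,N_{t-1})\succeq\lambda_TI$. Applying the same coefficients to the second vector gives
$$R_t=Y^-K+\Xi V^{1/2},\qquad \Xi\text{ independent of }(W,Y^-), \tag{15}$$
where $K$ is the SE counterpart of $\hat K$.

Finally, $\Xi V^{1/2}$ has covariance $V$ with $N_t$. So (3) and (5) give
$$\mathbb E\,\mathcal D_{\bar\gamma_t,W}(Y^-K,V)=V^{-1}\mathbb E[\Xi V^{1/2}\otimes X_{t+1}]=\bar D_{t+1}. \tag{16}$$

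At stage $0$, equations (13), (15) and (16) hold with $y^-=x_0$, $\hat K=K=K_0$, $\hat V=V=\tau_0$ and independent Gaussian rows $g_i$.

### 6.3 Proof of Theorem 2 by induction

The induction hypothesis after stage $\ell$ is the following. For each test function of the current history on either side, with probability at least $1-\pi_\ell$:

- the algorithm has not failed;
- all Onsager terms and precisions computed so far are within $\epsilon_\ell$ of their SE values;
- the average of the test function is within $\epsilon_\ell$ of its SE value.

By (12), this holds before stage $0$ with $\epsilon_{-1}=L\epsilon$ and $\pi_{-1}=Le^{-\kappa}$. We show that one stage multiplies both numbers by at most $\Lambda^C$, provided $\epsilon_{\ell-1}\le\Lambda^{-C}$. Iterating over the $2T+1$ stages proves the theorem.

Write $e=\epsilon_{\ell-1}\ge\epsilon$. The condition $\Lambda^{CT}\epsilon\le1$ ensures $\kappa\le n$ and the size condition of Lemma 1. For the kernel rule it also ensures $b\le1$ and $\kappa\le nb$.

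**Step 1: the coefficients.** Products of two coordinates are test functions, and so is $\omega^2$. Apply the hypothesis to these $O(T^2)$ functions, and work on the resulting event. This event is determined by the past.

By (14), the SE counterpart of $\mathbf Q^\top\mathbf Q/n$ and its inverse have norm $\lesssim1$. The matrices $\bar D_j=\bar\gamma_{j-1}(\bar\gamma_{j-1}+\bar\delta_j)^{-1}$ and $I-\bar D_j$ are bounded with bounded inverses, and the same holds for $\bar B_j$.

Both $\hat K$ and $\hat V$ are obtained from the empirical second moments and the Onsager terms by a bounded number of block matrix products and inversions. Since also $m/n\lesssim e$, we get
$$\|\hat K-K\|+\|\hat V-V\|+\|\gamma_t-\bar\gamma_t\|\lesssim e,\qquad \|K\|\lesssim1,\qquad \frac1n\sum_ih_i^2\lesssim1, \tag{17}$$
where $h_i=\omega(w_i)+\|y_i^-\|$. In particular $\gamma_t\in\mathcal E_{2L}$. Moreover $\hat V$ and, for the kernel rule, $\hat V+b^2\gamma_t^{-1}$ lie in the range of Lemma 4.

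**Step 2: fluctuations given the past.** Let $\psi$ be a test function of $(w,y^-,r_t,x_{t+1})$. By (13), its value on row $i$ is $\phi_i(g_i)$, for a function $\phi_i$ fixed by the past. By (10) and (11),
$$|\phi_i(g)-\phi_i(0)|\lesssim h_i(1+\|g\|)+\|g\|^2.$$
By clipping, $\phi_i-\phi_i(0)$ is a sum of two functions, each dominated by one of these two terms. For Gaussian $g$ the first is sub-Gaussian with norm $\lesssim h_i$, and the second is sub-exponential with norm $\lesssim1$.

Apply Hoeffding's and Bernstein's inequalities, and transfer them by Lemma 1(a). On each block $\mathcal B$, with probability at least $1-Ce^{-\kappa}$,
$$\Big|\sum_{i\in\mathcal B}\big(\phi_i(g_i)-\mathbb E\phi_i(\Xi)\big)\Big|\lesssim\Big(\kappa\sum_ih_i^2\Big)^{1/2}+\sqrt{n\kappa}+\kappa\lesssim\sqrt{n\kappa}.$$

On an exceptional row, Lemma 1(b) gives $\|g_i\|\le C\sqrt\kappa$ with the same probability. The row then contributes $\lesssim h_i\sqrt\kappa+\kappa\lesssim\sqrt{n\kappa}$. There are $O(T)$ blocks and exceptional rows, so
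$$\Big|\frac1n\sum_i\big(\phi_i(g_i)-\mathbb E\phi_i(\Xi)\big)\Big|\lesssim\sqrt{\kappa/n}\le e. \tag{18}$$

**Step 3: return to the previous stage.** Define the deterministic function
$$\psi^-(w,y)=\mathbb E\,\psi\big(w,y,R,G(R,\bar\gamma_t,w)\big),\qquad R\sim\mathcal N(yK,V).$$
Lemma 4(a), with $a=\omega(w_i)+2\|y_i^-\|$, and (17) give
$$|\mathbb E\phi_i(\Xi)-\psi^-(w_i,y_i^-)|\lesssim h_i^2e.$$
The average of these errors is $\lesssim e$.

Next, $\Lambda^{-C}\psi^-$ is itself a test function. Its value at $y=0$ and its dependence on the second argument of $\psi$ are controlled by (10). Its dependence on the mean $yK$ is controlled by Lemma 4(a).

By the induction hypothesis, the average of $\psi^-$ is therefore within $\Lambda^Ce$ of $\mathbb E\psi^-(W,Y^-)$. By (15), this is the SE value of $\psi$. With (18), the average of $\psi$ has error $\lesssim e$.

**Step 4: the Onsager term.** For the kernel rule, let $\xi_i$ be the summands of $D_{t+1}$. By Lemma 3, $\|\xi_i\|\le C/b$. For Gaussian $g_i$, their second moments are $\lesssim1/b$ and their means are
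$$\bar\xi_i=\mathcal D_{\gamma_t,w_i}\big(y_i^-\hat K,\ \hat V+b^2\gamma_t^{-1}\big).$$
Use Bernstein's inequality on each block, and the bound $C/b$ on each exceptional row. With probability at least $1-CTe^{-\kappa}$,
$$\Big\|D_{t+1}-\frac1n\sum_i\bar\xi_i\Big\|\lesssim\sqrt{\frac\kappa{nb}}+\frac\kappa{nb}\lesssim e.$$

By Lemma 4(b),
$$\|\bar\xi_i-\mathcal D_{\bar\gamma_t,w_i}(y_i^-K,V)\|\lesssim h_ie+b^2.$$
The same lemma shows that each entry of $\Lambda^{-C}\mathcal D_{\bar\gamma_t,w}(yK,V)$ is a test function. The induction hypothesis and (16) now give $\|D_{t+1}-\bar D_{t+1}\|\lesssim e$.

For the plain Jacobian on a convex side, the summands are bounded and have Gaussian means $\mathcal D_{\gamma_t,w_i}(y_i^-\hat K,\hat V)$. The same argument applies.

For the secant rule, Step 3 controls $\Delta r^\top\Delta r/n$ and $\Delta r^\top\Delta x/n$ with error $\lesssim e$. The SE value of the first is at least $2\lambda_TI$. So (9) gives $\|\hat D_{t+1}-\bar D_{t+1}\|\lesssim e$. Since $\bar D_{t+1}\bar\gamma_t$ is symmetric, the same bound holds for $D_{t+1}$.

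In all cases $\delta_{t+1}=\gamma_t(D_{t+1}\gamma_t)^{-1}\gamma_t-\gamma_t$ is symmetric and within $\Lambda^Ce$ of $\bar\delta_{t+1}$. It is therefore positive definite, and the algorithm does not fail.

We used the hypothesis $O(T^2)$ times and discarded $O(T)$ further events of probability $O(e^{-\kappa})$. Thus $\epsilon_\ell\lesssim\epsilon_{\ell-1}$ and $\pi_\ell\lesssim\pi_{\ell-1}$. ∎

### 6.4 Proof of Theorem 1

Call a sequence of events *negligible* if their probabilities tend to zero in case (a), and are summable in the other cases. Convergence below is in the corresponding mode. Constants may now depend on $T$ and on SE.

We use the following form of dominated convergence.

(DC) *Suppose $\nu_n\to\nu$ weakly and $\int F\,d\nu_n\to\int F\,d\nu<\infty$ for a continuous $F\ge0$. Let $\theta_n\to\theta$. Suppose $\phi$ is jointly continuous at $(y,\theta)$ for $\nu$-a.e. $y$, and $|\phi|\le C(1+F)$ for parameters near $\theta$. Then $\int\phi(y,\theta_n)\,d\nu_n\to\int\phi(y,\theta)\,d\nu$.*

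This says that a functional is continuous at one point of a metric space. It therefore applies to random measures and parameters, in either mode.

Assume inductively that the conclusion holds before stage $2t$. The empirical second moments converge, so $\hat K\to K$ and $\hat V\to V$, and we also have $\gamma_t\to\bar\gamma_t$.

Uniform integrability of the second moments gives $\max_i\|y_i^-\|^2/n\to0$. The matrix $\mathbf R^\top\mathbf R/n=\mathbf Q^\top\mathbf Q/n$ has an invertible limit. Hence $\max_iP_{ii}\to0$, and outside negligible events there is no exceptional row.

**Empirical laws.** Let $\phi(w,y,g)$ be bounded and continuous. Hoeffding's inequality on each block shows that its average is asymptotically the average of $\mathbb E\phi(w_i,y_i^-,\Xi)$. So the empirical law of $(w,y^-,g)$ converges to the law of $(W,Y^-,\Xi)$.

Similarly $\frac1n\sum_i\|g_i\|^{k_x}\to\mathbb E\|\Xi\|^{k_x}$, because a fourth moment bound on each block gives deviation probabilities $O(n^{-2})$.

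Given $W$, the variable $R_t$ has a density. So $G$ is almost surely continuous at $(R_t,\bar\gamma_t,W)$. Apply (DC) to (13) and (15), with $F=\omega^{k_x}+\|y^-\|^{k_x}+\|g\|^{k_x}$. This gives weak convergence for $(w,y^-,r_t,x_{t+1})$ and convergence of the $k_x$-th moment of the history. Together they imply Wasserstein convergence.

**Onsager terms.** For the secant rule, convergence of second moments and (9) suffice.

For the kernel rule, note that
$$\mathcal D_{\gamma,w}(v,V)=V^{-1/2}\,\mathbb E\big[\Xi\otimes G(v+\Xi V^{1/2},\gamma,w)\big]$$
is jointly continuous and of order $\omega(w)+\|v\|$. By (DC), $b\to0$ and (16), we get $\frac1n\sum_i\bar\xi_i\to\bar D_{t+1}$.

It remains to bound $\frac1n\sum_{i\in\mathcal B}(\xi_i-\bar\xi_i)$ on each block, where we may take the $g_i$ independent and Gaussian. By Lemma 3, the variances of the $\xi_i$ sum to at most $C\sum_ih_i^2/b\le Cn/b$. Fix a deviation level.

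(a) Chebyshev's inequality bounds the deviation probability by $C/(nb)$.

(b) Here $\|\xi_i\|\le C/b$. Bernstein's inequality gives the summable bound $Ce^{-cnb}$.

(c) Outside negligible events, $\max_ih_i\le Cn^{1/k}$ and $\max_i\|g_i\|\le n^{1/k}$. Replace $\xi_i$ by $\xi_i\mathbb 1\{\|g_i\|\le n^{1/k}\}$, which is bounded by $Cn^{1/k}/b$. By Cauchy–Schwarz, the average of the means changes by at most $Cb^{-1/2}\,\mathbb P(\|\Xi\|>n^{1/k})^{1/2}\to0$. Bernstein's inequality gives the summable bound $C\exp(-cn^{1-1/k}b)$.

Plain Jacobians on a convex side are bounded, so Hoeffding's inequality applies to them. In all cases $D_{t+1}\to\bar D_{t+1}$, and so $\delta_{t+1}\to\bar\delta_{t+1}\succ0$. This completes the induction. ∎

### 6.5 Other initializations

Suppose, as in [1], that $(x_0,w,r_0)$ converges completely in empirical law and $k_x$-th moment to $(X_0,W,R_0)$, and that $U$ is conditionally Haar given $r_0$ as well. Only stage $0$ changes.

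By (DC), the empirical law of $(w,x_0,r_0,x_1)$ converges. For each fixed $b$, (DC) and (4) also give
$$D_1\to\mathbb E\,\mathcal D_{\bar\gamma_0,W}(X_0K_0,\tau_0+b^2\bar\gamma_0^{-1}),$$
and this limit tends to $\bar D_1$ as $b\to0$. The diagonal argument of [1, Appendix D] supplies the first bandwidth. All later stages are unchanged.

## 7 Conclusion

The kernel correction of [1] is consistent exactly when $nb\to\infty$, among vanishing bandwidths, and its best general accuracy is $n^{-2/5}$. A second run of VAMP removes the bandwidth and gives accuracy $n^{-1/2}$.

These results describe the iterates. By Corollary 1, the iterates can keep moving even when the marginal SE parameters converge, so the results should not be read as describing minimizers of (1). We do not claim that the dependence on $T$ is optimal.

## Appendix A. Proof of Gaussian Domination on Blocks

The density comparison below is classical [14, 15]. The partition by leverage extends it to frames under linear constraints.

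Put $n'=n-m$. Let $\tilde O$ be a uniform $d$-frame in $\mathbb R^{n'}$, and let $k\le n'/2$. By [14, Chapter 7], its first $k$ rows $\tilde O_{[k]}$ have density
$$\pi^{-kd/2}\prod_{j=1}^d\frac{\Gamma((n'-j+1)/2)}{\Gamma((n'-k-j+1)/2)}\ \det(I-y^\top y)^\alpha\quad\text{on }\{y^\top y\prec I\},$$
where $\alpha=(n'-k-d-1)/2$.

Let $\nu=n'/2$, so that $\nu/4\le\alpha\le\nu$. Let $u_j$ be the eigenvalues of $y^\top y$. At the point $\sqrt{n'}y$, the density of $\sqrt{n'}\,\tilde O_{[k]}$ divided by the standard Gaussian density is
$$\prod_{j=1}^d\frac{\Gamma(\nu-(j-1)/2)}{\Gamma(\alpha+(d+2-j)/2)}\ \nu^{-k/2}(1-u_j)^\alpha e^{\nu u_j}.$$
We have $(1-u)^\alpha e^{\nu u}\le(\alpha/\nu)^\alpha e^{\nu-\alpha}$. By Stirling's formula, the $j$-th factor is therefore at most $C_d(\nu/\alpha)^{(d+1-j)/2}$. So the ratio is bounded by a constant $C_d$.

For (a), let $k=|\mathcal B|$, which is at most $n'/2$, and let $\Omega=I-P_{\mathcal B\mathcal B}$. Write $O=\Theta\tilde O$, where the columns of $\Theta$ are an orthonormal basis of $\ker P$. The rows of $\Theta$ indexed by $\mathcal B$ have Gram matrix $\Omega$. By rotation invariance,
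$$(g_i)_{i\in\mathcal B}\overset d=\Omega^{1/2}\sqrt{n'}\,\tilde O_{[k]}.$$
This law is at most $C_d$ times that of $d$ independent $\mathcal N(0,\Omega)$ columns. Finally, $\Omega\preceq I$ and $\det\Omega\ge1-\operatorname{tr}P_{\mathcal B\mathcal B}\ge1/2$, so $\varphi_\Omega\le\sqrt2\,\varphi_I$. This proves (a).

For (b), use the same representation with $k=1$ and $\Omega=1-P_{ii}\le1$. ∎

## Appendix B. Proofs of the Estimates on the Denoisers

**Proof of Lemma 2.** The argument is modelled on the $L^1$ continuity in time of solutions of conservation laws with bounded variation. Put $\Gamma=\gamma'-\gamma$, $\gamma_\theta=\gamma+\theta\Gamma$, $\zeta_\theta=G(\cdot,\gamma_\theta,w)$ and $\mathbb B=\mathbb B(v_0,1)$.

Let $\chi\ge0$ be a translate of a fixed smooth cutoff, equal to one on $\mathbb B$ and supported in $\mathbb B(v_0,2)$. Positivity of $(\mathrm D\zeta_\theta)\gamma_\theta$ and (11) give
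$$|\mathrm D\zeta_\theta|(\mathbb B)\le C\int\chi\,\operatorname{tr}\big(\mathrm D\zeta_\theta\,\gamma_\theta\big)=-C\int\big\langle\nabla\chi,\ (\zeta_\theta(v)-\zeta_\theta(v_0))\gamma_\theta\big\rangle\,dv\le C.$$

For each $v$, the function $\theta\mapsto\mathsf M(v,\gamma_\theta)$ is a minimum of affine functions. It is therefore concave, and it has the supergradient
$$k_\theta(v)=\tfrac12\big\langle(\zeta_\theta(v)-v)\Gamma,\ \zeta_\theta(v)-v\big\rangle.$$
Hence $\mathsf M(v,\gamma')-\mathsf M(v,\gamma)=\int_0^1k_\theta(v)\,d\theta$.

On $\mathbb B$, the function $\zeta_\theta-\mathrm{id}$ has variation at most $C$, and by (10) its norm is at most $C(\omega(w)+\|v_0\|)$. Composing it with the quadratic form gives
$$|\mathrm Dk_\theta|(\mathbb B)\le C(\omega(w)+\|v_0\|)\|\Gamma\|.$$
The variation of an integral is at most the integral of the variations. So
$$\int_{\mathbb B}\|\nabla_v\mathsf M(v,\gamma')-\nabla_v\mathsf M(v,\gamma)\|\,dv\le C(\omega(w)+\|v_0\|)\|\Gamma\|.$$
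By (2), the difference of the gradients is $(\zeta_0-\zeta_1)\gamma'+(v-\zeta_0)\Gamma$ almost everywhere. The second term obeys the same bound by (10), and the lemma follows. ∎

**Proof of Lemma 3.** In both cases $\|G(v+u)-G(v)\|\le CJ(v)(1+\|u\|)$. Subtract $G(v)$ inside the expectation in (3). For $\tau$ of bounded norm this gives
$$\|\mathcal D_{\gamma,w}(v,\tau)\|\le C\|\tau^{-1}\|^{1/2}J(v). \tag{19}$$
The first claim follows, and the second is (4).

For the third, positivity gives $\|\xi\|\le C\operatorname{tr}(\xi\gamma)$. With the first claim,
$$\|\xi(v+u)\|^2\le Cb^{-1}J(v)(1+\|u\|)\operatorname{tr}(\xi(v+u)\gamma).$$
Also $(1+\|u\|)\varphi_V(u)\le C\varphi_{2V}(u)$. Integrating and using (4),
$$\mathbb E\|\xi(R)\|^2\le Cb^{-1}J(v)\operatorname{tr}\big(\mathcal D_{\gamma,w}(v,2V+b^2\gamma^{-1})\gamma\big).$$
Now apply (19). ∎

**Proof of Lemma 4.** The first bound in (b) is (19). The quantities to be compared are the integral of $\chi(u)=\phi(u,G(u,\gamma,w))$ against $\varphi_V(u-v)$, and the integral of $G$ against the $v$-gradient of this density.

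First fix $\gamma$, and move $(v,V)$ along the segment to $(v',V')$. The derivative of either weight is $\varphi_V(u-v)$ times a polynomial in $u-v$ of degree at most three. The coefficients are $\lesssim\|v-v'\|+\|V-V'\|$. This derivative integrates to zero, so we may subtract $\chi(v)$ or $G(v)$ at the current mean. By (10) and (11),
$$|\chi(u)-\chi(v)|\le Ch(1+\|u-v\|)^2,\qquad \|G(u)-G(v)\|\le C(1+\|u-v\|).$$
This gives the claimed dependence on $(v,V)$.

Now fix $(v,V)$ and change $\gamma$. The change of the integrand is at most $\|G(u,\gamma,w)-G(u,\gamma',w)\|$ times a weight. The weight is $\lesssim he^{-\|u-v\|}$ in (a) and $\lesssim e^{-\|u-v\|}$ in (b). Cover $E$ by unit balls centered on a lattice, and sum Lemma 2 over them. This gives $\lesssim h^2\|\gamma-\gamma'\|$ in (a) and $\lesssim h\|\gamma-\gamma'\|$ in (b). ∎

## Appendix C. Proof of Sharpness

Let
$$\xi(v)=\operatorname{tr}\big(\mathcal D_{\gamma_0,W}(v,b^2\gamma_0^{-1})\gamma_0\big)\ge0,\qquad \xi=\xi(R_0).$$
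Then $\operatorname{tr}(D_1\gamma_0)$ is the average of $n$ independent copies of $\xi$. By (4) and (19), $\mathbb E\xi\to e_0:=\operatorname{tr}(\bar D_1\gamma_0)$ as $b\to0$.

We first show that, for some $c_0>0$ and all small $b$,
$$\mathbb E\big[\xi\,\mathbb 1\{\xi\ge c_0/b\}\big]\ge c_0. \tag{20}$$

The positive measure $\mathfrak m=\operatorname{tr}(\mathrm DG(\cdot,\gamma_0,W)\gamma_0)$ dominates a multiple of $|\mathrm DG|$. The jump part of $|\mathrm DG|$ is a positive density times $(d-1)$-dimensional Hausdorff measure on a countably rectifiable set. At almost every point of this set its $(d-1)$-dimensional density is positive [12, Theorems 3.78 and 2.83]. So there is $\vartheta>0$ such that, with positive probability, $\mathfrak m$ charges
$$\mathcal J=\Big\{u:\ \liminf_{b\to0}\ b^{1-d}\,\mathfrak m(\mathbb B(u,b))>\vartheta\Big\}.$$

If $u\in\mathcal J$ and $b$ is small, depending on $u$, then (3) gives
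$$\xi(v)\ge cb^{-d}\,\mathfrak m(\mathbb B(u,b))\ge c\vartheta/b\qquad\text{for all }v\in\mathbb B(u,b).$$
Let $p$ be the density of $R_0$ given $(X_0,W)$, which is positive and continuous. By (3),
$$\mathbb E\big[\xi\,\mathbb 1\{\xi\ge c\vartheta/b\}\big]=\mathbb E\int\mathfrak m(du)\int\varphi_{b^2\gamma_0^{-1}}(u-v)\,p(v)\,\mathbb 1\{\xi(v)\ge c\vartheta/b\}\,dv.$$
Restrict the integrals to $u\in\mathcal J$ and $v\in\mathbb B(u,b)$. By Fatou's lemma, the lower limit is at least $c'\,\mathbb E\int_{\mathcal J}p\,d\mathfrak m>0$. This proves (20).

**Proof of (a).** Fix $\theta\in(0,c_0]$. The law of a row has no atoms. So by (20) there is an event $\mathcal A\subset\{\xi\ge c_0/b\}$ with $\mathbb E[\xi\mathbb 1_{\mathcal A}]=\theta$. It satisfies $\mathbb P(\mathcal A)\le\theta b/c_0$.

For small $b$, no row falls in $\mathcal A$ with probability at least $e^{-2\theta nb/c_0}$. Given this event, the average has mean
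$$\frac{\mathbb E\xi-\theta}{1-\mathbb P(\mathcal A)}\le e_0-\frac\theta2.$$
Markov's inequality under the conditional law yields
$$\mathbb P\Big(\operatorname{tr}(D_1\gamma_0)<e_0-\frac\theta4\Big)\ge\frac\theta{4e_0}\,e^{-2\theta nb/c_0}. \tag{21}$$
Convergence in probability therefore forces $nb\to\infty$.

Now let $b_n$ be nonincreasing, and suppose $nb_n\le A\log n$ for infinitely many $n$. For such $n$, the right sides of (21) with indices in $[n,2n]$ sum to at least $\frac\theta{4e_0}n^{1-4\theta A/c_0}$. This is unbounded when $\theta<c_0/(4A)$, so the convergence is not complete.

**Proof of (b).** By (20) and Lemma 3, $\operatorname{Var}\xi$ is of exact order $1/b$, and $\xi\le C/b=o(\sqrt{n/b})$. Lindeberg's theorem shows that the standardized average is asymptotically normal.

With probability tending to $\mathbb P(\mathcal N(0,1)>1/2)>0.3$, the fluctuation exceeds half a standard deviation in the direction of the bias. On this event,
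$$|\operatorname{tr}((D_1-\bar D_1)\gamma_0)|\ge|\mathbb E\xi-e_0|+c(nb)^{-1/2}. \tag{22}$$

**Proof of (c).** Here $X_1=N_0\mathbb 1\{\|N_0\|^2>2\rho\}$, and (4) gives
$$\mathbb E\xi=\mathbb E\big[\|\Xi\|^2\,\mathbb 1\{(1+b^2)\|\Xi\|^2>2\rho\}\big].$$
Its derivative in $b^2$ at zero is positive. So the right side of (22) is at least $c\epsilon'$, where $\epsilon'=b^2+(nb)^{-1/2}$.

By symmetry $\mathbb ED_1$ is a multiple of $I$, and $\bar D_1=\alpha I$ with $0<\alpha<1$. Lemma 3 then gives $\|D_1-\bar D_1\|=O_{\mathbb P}(\epsilon')$. For any fixed matrix $D$,
$$\mathbb E(X_1-N_0D)^{\otimes2}=\alpha(1-\alpha)I+(D-\alpha I)^\top(D-\alpha I).$$
The empirical second moments of $(r_0,x_1)$ have error $O_{\mathbb P}(n^{-1/2})$. Expanding $\|q_1\|^2=\|(x_1-r_0D_1)(I-D_1)^{-1}\|^2$ around $\bar D_1$ gives
$$\tfrac1n\|q_1\|^2-\mathbb E\|Q_1\|^2=\frac{2\alpha}{(1-\alpha)^2}\operatorname{tr}(D_1-\bar D_1)+O_{\mathbb P}\big(n^{-1/2}+\epsilon'^2\big).$$
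The remainder is $o_{\mathbb P}(\epsilon')$, so (22) proves the first inequality. The second holds because $\max\{b^2,(nb)^{-1/2}\}\ge n^{-2/5}$. ∎

## Appendix D. Proof of the Conditioning Bound

Suppose that
$$\operatorname{Cov}(N_0,\dots,N_{t-1})\succeq\bigoplus_{j<t}\theta_j\tau_j,\qquad 0<\theta_j\le1. \tag{23}$$
Then we can write $N_j=N_j^\circ+\sqrt{\theta_j}\,\Xi_j\tau_j^{1/2}$, where the $\Xi_j$ are independent of each other and of $\mathcal F=\sigma(X_0,W,N^\circ)$. Given $\mathcal F$, the variables $\tilde R_1,\dots,\tilde R_t$ are independent. Hence
$$\operatorname{Cov}(M_1,\dots,M_t)\succeq\bigoplus_{j<t}\mathbb E\operatorname{Cov}(\tilde R_{j+1}\mid\mathcal F). \tag{24}$$

For a parameter $p=(\gamma,\delta,K,\tau,a)$ with $\|a\|=1$, consider
$$\big\langle a,\ \big(G(R,\gamma,W)(\gamma+\delta)-R\gamma\big)\delta^{-1}\big\rangle,\qquad R=X_0K+\Xi\tau^{1/2}.$$
At $p_j=(\bar\gamma_j,\bar\delta_{j+1},K_j,\tau_j,a)$, this is $\langle a,\tilde R_{j+1}\rangle$. Let $\sigma_k(p)$ be the squared norm of its Hermite component of degree $k$ in $\Xi$, averaged over $(X_0,W)$. Mehler's formula gives
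$$\mathbb E\operatorname{Var}\big(\langle a,\tilde R_{j+1}\rangle\mid\mathcal F\big)=\theta_j\,v_{\theta_j}(p_j),\qquad v_\theta(p):=\sum_{k\ge1}\frac{1-(1-\theta)^k}\theta\,\sigma_k(p). \tag{25}$$
The function $v_\theta$ increases as $\theta$ decreases, and non-degeneracy says that $v_1>0$.

The same statements hold on the output side, where they bound $\operatorname{Cov}(N_1,\dots,N_t)$ from below. Adjoining the independent $N_0$ returns us to (23), with $t+1$ in place of $t$. This proves (a).

For (b), the parameters lie in a compact set. For fixed $(X_0,W)$, each Hermite coefficient is continuous in $p$, by Lemma 2 and the smoothness of the Gaussian density. By Fatou's lemma, each $v_\theta$ is lower semicontinuous.

So there is $c\in(0,1)$ with $v_1\ge cL$ on both sides. Since $\mu_j,\tau_j\preceq LI$, (24) and (25) show that every half-step turns a weight $\theta$ into a weight at least $c\theta$.

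Let $\mathcal P$ be the compact set of parameters whose $\gamma$ is a limit point of $(\bar\gamma_t)$. As $\theta\downarrow0$, $v_\theta(p)$ increases to $\sum_kk\sigma_k(p)$. For $p\in\mathcal P$ this sum is infinite. Otherwise the function above would almost surely lie in the Gaussian Sobolev space $H^1$, and so would have no jump.

The open sets $\{v_\theta>L/c\}$ thus increase as $\theta\downarrow0$ and cover $\mathcal P$. By compactness one of them, say for $\theta=\theta_*$, contains $\mathcal P$. It then contains $p_j$ for all unit $a$ and all $j\ge j_0$, for some $j_0$.

For $j\ge j_0$ and $\theta\le\theta_*$, the input half-step therefore turns $\theta$ into $\theta/c$, and the output half-step returns at least $\theta$. By induction, (23) holds for every $t$ with
$$\theta_j=\theta_*c^{2\min(j,j_0)}.$$
Consequently $\lambda_T\ge\min\{1/2,\ \theta_*c^{2j_0+1}/L\}$ for all $T$.

For the doubled SE, treat $N_j$ and $N_j'$ as separate blocks in (23). The initial blocks $N_0$ and $N_0'$ are independent, and each of $\tilde R_{j+1},\tilde R'_{j+1}$ depends only on its own block. The argument is then unchanged. ∎
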